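\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\begin{document}
\title{Finite Continuous-time Markov Decision Processes with Finite-horizon Constraints: Sharp Error Bounds and Duality Rates without the Slater Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what remains of strong duality for constrained finite-horizon continuous-time Markov decision processes when the Slater condition is dropped. For a feasible time-homogeneous model with $m\geq2$ states, finite action sets and $N\geq1$ constraints, put $\kappa=m(m-1)^{N-1}$. We prove that an occupation measure which violates the constraints by $\delta$ lies within $O(\delta^{1/\kappa})$ of a feasible one, and that Lagrange multipliers of size at most $R$ reduce the duality gap to $O(R^{-1/(\kappa-1)})$. The constants depend on the model. For every $m$ and $N$, a controlled birth and death system attains both orders, and its dual program has no optimal solution. For the distance from a nearly optimal occupation measure to the optimal set, the exact worst-case exponent is $1/(m(m-1)^N)$, even under the Slater condition. Finally, we consider denumerable models with bounded costs and finite action sets in which only finitely many states offer a choice. If the transition rates are bounded, the gap still decays polynomially. If they are unbounded, it can decay arbitrarily slowly under the usual drift conditions.
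\end{abstract}

\section{Introduction}
Constrained Markov decision processes are usually solved through a linear program over occupation measures and its dual; see, for instance, \cite{alt,gp,pz}. When states and actions are finite, this program is finite-dimensional for the discounted criterion and for the discrete-time finite-horizon criterion. Feasibility alone then gives an optimal dual solution, and by Hoffman's bound \cite{hof} a constraint violation of size $\delta$ can be removed at a cost $O(\delta)$. For continuous-time Markov decision processes (CTMDPs) on a finite horizon, the program is infinite-dimensional even for a finite model.

Wei and Chen \cite{wc} formulated this program and its dual for denumerable states and unbounded rates. They proved that, under the Slater condition, both programs are solvable and have the same value. We ask how far that theorem can be improved, and we have three aims:
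\begin{itemize}
\item[(i)] Bound the distance to the feasible set in terms of the constraint violation, with no constraint qualification;
\item[(ii)] Find, for finite models, the exact worst-case rate at which bounded multipliers close the duality gap;
\item[(iii)] Decide whether any rate survives for unbounded transition rates.
\end{itemize}

We first recall the earlier work. The unconstrained finite-horizon problem is treated in \cite{mil} for finite models, where an optimal policy with finitely many switches is obtained, and in \cite{ghh,wc} for unbounded rates. For the constrained problem, optimal Markov policies are obtained in \cite{wc}, and optimal mixtures of at most $N+1$ deterministic Markov policies in \cite{ghz}. We know of no earlier answer to (i)--(iii).

The closest quantitative results come from two other areas. In bang-bang control, a switching function whose zeros have order at most $k-1$ gives a growth estimate of order $k$; see \cite{qv} and \cite[Lemma 1]{dv}, and \cite{cn} for the related strict convexity of reachable sets. In conic optimization, Sturm \cite{stu} combined the facial reduction of Borwein and Wolkowicz \cite{bw} with one-step estimates. He obtained an error bound for linear matrix inequalities whose exponent is halved at each step. A general finite-dimensional framework of this kind is given in \cite{llp}. We use both ideas.

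For the upper bound, these two ideas and the argument of \cite{mil} lead to the exponent $m^{-N}$ for $m$ states and $N$ constraints. This is not the true exponent. We show that the first nonlinear reduction step creates an invariant subspace shared by all the remaining generators, which lowers the order of every later step (see Lemma \ref{step}). The resulting exponent is $1/\kappa(m,N)$, where
\begin{equation}\label{kappa}
\kappa(m,N):=m(m-1)^{N-1}
\end{equation}
(see Theorem \ref{upper}). Thus a two-state model always has a square-root error bound, whatever the number of constraints.

For the lower bound, we construct for each $m\geq2$ and $N\geq1$ a birth and death system, with at most $2N$ actions in each state, which attains (\ref{kappa}) (see Theorem \ref{lower}). As in Sturm's example, a small error is amplified by one constraint after another. The difficulty is to obtain $N$ amplifications from a fixed state space and time-independent data. We do this by designing the first constraint as a clock, which forces every feasible policy through $N$ prescribed phases. With three states and four constraints, for instance, an $\epsilon$-optimal dual solution may need multipliers of order $\epsilon^{-23}$. The same system shows that our bound on the distance to the optimal set is sharp even under the Slater condition (see Theorem \ref{slater}).

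For denumerable models satisfying the remaining conditions of \cite{wc}, feasibility is enough for the two values to agree. However, bounded multipliers may approach the common value arbitrarily slowly, even with bounded costs, one constraint and a single state that offers a choice (see Theorem \ref{unb}). With bounded rates, such a model always has a polynomial rate.

Section 2 describes the model and the dual program. Section 3 contains the assumptions and three lemmas. The upper and lower bounds are proved in Sections 4 and 5, respectively, and Section 6 gives the example with unbounded rates.

\section{The control model and the dual program}
We use the model of \cite{wc} with finite action sets:
$$\{S,\ (A(i),i\in S),\ q(j|i,a),\ c_0(i,a),\ (c_n(i,a),d_n,\ 1\leq n\leq N)\}.$$
The state space $S$ is finite or denumerable, each $A(i)$ is nonempty and finite, and $K:=\{(i,a):i\in S,\ a\in A(i)\}$. The real numbers $q(j|i,a)$ are nonnegative for $j\neq i$ and satisfy $\sum_jq(j|i,a)=0$. None of these data depends on time. A horizon $T>0$ and an initial distribution $\gamma$ are fixed.

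A (randomized history-dependent) policy is a predictable kernel $\pi(\cdot|\omega,t)$ concentrated on $A(\xi_{t-})$. Under it, the state process $\xi_t$ jumps to $j\neq\xi_{t-}$ with intensity $\sum_a\pi(a|\omega,t)q(j|\xi_{t-},a)$; see \cite[Section 2]{wc}. The \emph{occupation density} of $\pi$ is
$$x^\pi(t,i,a):=E_\gamma^\pi\big[I_{\{\xi_{t-}=i\}}\pi(a|\omega,t)\big],$$
so that the occupation measure of \cite{wc} is $T^{-1}x^\pi dt$. Let $\cD$ be the set of all occupation densities, identified when they agree for almost every $t$. Put
$$\|x\|:=\int_0^T\sum_{(i,a)\in K}|x(t,i,a)|dt,\qquad
\langle c,x\rangle:=\int_0^T\sum_{(i,a)\in K}c(t,i,a)x(t,i,a)dt,$$
where $c$ need not depend on $t$. Distances in $\cD$ refer to $\|\cdot\|$, and $|\cdot|$ is the $\ell^1$ norm on $\R^N$.

The expected total costs are $V_n(x):=\langle c_n,x\rangle$, and we write $V:=(V_1,\ldots,V_N)$ and $d:=(d_1,\ldots,d_N)$. The constraint violation and the value with tolerance $\delta\geq0$ are
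$$r(x):=\max_{1\leq n\leq N}(V_n(x)-d_n)^+,\qquad v(\delta):=\inf\{V_0(x):x\in\cD,\ r(x)\leq\delta\}.$$
The feasible set and the optimal set are
$$\cD_0:=\{x\in\cD:r(x)=0\},\qquad \cD_*:=\{x\in\cD_0:V_0(x)=v(0)\}.$$
The \emph{Slater condition} requires some $x\in\cD$ with $V_n(x)<d_n$ for all $1\leq n\leq N$.

Let $w\geq1$ be the weight function specified in Section 3. A measurable function $h$ on $[0,T]\times S$ is called \emph{admissible} if $h/w^2$ is bounded. Given a cost rate $c$ on $K$ and an admissible $h$, define
\begin{equation}\label{slack}
g(t,i):=\int_t^Th(s,i)ds,\qquad \Delta(t,i,a):=c(i,a)-h(t,i)+\sum_jq(j|i,a)g(t,j).
\end{equation}
We call $\Delta$ the \emph{slack} of $(c,h)$. The dual program of \cite[Section 5]{wc}, whose variables are $(Th,-u)$ in our notation, is
\begin{align*}
\mathbf{P}^*:\quad&\text{maximize }\ \sum_i\gamma(i)g(0,i)-u\cdot d\ \text{ over admissible $h$ and $u\in[0,\infty)^N$}\\
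&\text{such that the slack of }\Big(c_0+\sum_{n=1}^Nu_nc_n,\ h\Big)\text{ is nonnegative.}
\end{align*}

\begin{defn}
Suppose that $\cD_0\neq\emptyset$. For $R\geq0$, the \emph{gap} $G(R)$ is $v(0)$ minus the supremum of $\mathbf{P}^*$ under the additional restriction $|u|\leq R$.
\end{defn}

\section{Preliminaries}
This section states the two sets of conditions that we use and proves three lemmas. For finite action sets, the first set amounts to Assumptions 3.1--3.3 and 5.1 of \cite{wc}.

\begin{ass}\label{aw}
There are a function $w$ on $S$, with minimum $1$ and finite sublevel sets, and a constant $L$ such that $\sum_i\gamma(i)w^3(i)<\infty$ and, for all $(i,a)\in K$,
\begin{itemize}
\item[{\rm(i)}] $\sum_jw^k(j)q(j|i,a)\leq Lw^k(i)$ for $k=1,2,3$;
\item[{\rm(ii)}] $|q(i|i,a)|\leq Lw(i)$, and $|c_n(i,a)|\leq Lw(i)$ for $0\leq n\leq N$.
\end{itemize}
\end{ass}

Under Assumption \ref{aw}, the following facts are proved in \cite{wc}. Here $c$ is any linear combination of $c_0,\ldots,c_N$.
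\begin{itemize}
\item[(F1)] (Theorem 4.1 there.) For every admissible $h$ and every $x\in\cD$,
\begin{equation}\label{id}
\langle c,x\rangle=\sum_i\gamma(i)g(0,i)+\langle\Delta,x\rangle.
\end{equation}
\item[(F2)] (Theorem 4.2 and its proof.) For some admissible $h$ we have $\Delta\geq0$ and $\sum_i\gamma(i)g(0,i)=\min_{x\in\cD}\langle c,x\rangle$.
\item[(F3)] (Theorems 5.1 and 5.2.) The set $\cD$ is convex, and it is compact in a metrizable topology for which $V_0,\ldots,V_N$ are continuous. Hence $\cD_*\neq\emptyset$ whenever $\cD_0\neq\emptyset$.
\item[(F4)] (Theorem 5.3.) Under the Slater condition, $\mathbf{P}^*$ has an optimal solution and its value is $v(0)$.
\end{itemize}

Our upper bounds are proved under the following condition, for which we take $w\equiv1$.

\begin{ass}\label{ab}
The cost rates are bounded, $\bar q:=\sup_{(i,a)\in K}|q(i|i,a)|$ is finite, and $A(i)$ is a singleton for all but finitely many $i$.
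\end{ass}

A model with finite $S$ satisfies both assumptions. To describe faces of $\cD$, we restrict the actions in a time-dependent way.

\begin{defn}
A \emph{schedule} $B$ consists of nonempty sets $B(t,i)\subseteq A(i)$ which do not depend on $t$ within each open interval of some finite partition of $[0,T]$. Schedules that differ at finitely many times are identified. We write $\cD(B)$ for the set of $x\in\cD$ such that, for almost every $t$, $x(t,i,a)=0$ whenever $a\notin B(t,i)$. On an interval where $B$ is constant, a \emph{selector} of $B$ is a map $f$ with $f(i)\in B(t,i)$ for all $i$. Its generator is $Q_f:=(q(j|i,f(i)))_{i,j}$, and $c_f(i):=c(i,f(i))$.
\end{defn}

\begin{lem}\label{repair}
Under Assumption \ref{ab}, the following statements hold.
\begin{itemize}
\item[{\rm(a)}] For every schedule $B$ and every $x\in\cD$ there is $x'\in\cD(B)$ with
$$\|x-x'\|\leq2e^{2\bar qT}\int_0^T\sum_i\sum_{a\notin B(t,i)}x(t,i,a)dt.$$
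\item[{\rm(b)}] The sets $\cD$ and $\cD(B)$ are nonempty and convex.
\item[{\rm(c)}] The identity {\rm(\ref{id})} holds for all bounded $c$ and $h$.
\end{itemize}
\end{lem}
\begin{proof}
Put $p(t,i):=\sum_ax(t,i,a)$. By the forward equation \cite[Theorem 3.2]{wc}, which applies to any model with bounded rates, each $x\in\cD$ satisfies, for almost every $t$,
\begin{equation}\label{fwd}
x\geq0,\quad\sum_ip(t,i)=1,\quad p(t,j)=\gamma(j)+\int_0^t\sum_{(i,a)\in K}q(j|i,a)x(s,i,a)ds.
\end{equation}

(a) Let $x$ be any measurable solution of (\ref{fwd}). Write $x(t,i,a)=p(t,i)\varphi(a|i,t)$ with a Markov policy $\varphi$. Obtain a Markov policy $\varphi'$ by moving the mass outside $B(t,i)$ to one element of $B(t,i)$. Its density $x'=p'\varphi'$ belongs to $\cD(B)$. Let
$$e(t):=\int_0^t\sum_K|x-x'|ds,\qquad b(t):=\sum_i\sum_{a\notin B(t,i)}x(t,i,a).$$
Subtracting the two forward equations gives $\sum_j|p(t,j)-p'(t,j)|\leq2\bar qe(t)$. Since $x-x'=p(\varphi-\varphi')+(p-p')\varphi'$, we get $\dot e\leq2b+2\bar qe$. Gronwall's inequality yields the estimate.

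(b) Taking $B(t,i)=A(i)$ above shows that every solution of (\ref{fwd}) is the density of its Markov policy $\varphi$. Hence $\cD$ is the solution set of (\ref{fwd}), and the assertion follows.

(c) Multiply the last equation in (\ref{fwd}) by $h(t,j)$, sum over $j$, integrate over $t$, and apply Fubini's theorem.
\end{proof}

Let Assumption \ref{ab} hold, and fix a schedule $B$ and a bounded cost rate $c$. The optimality equation for $B$ is
\begin{equation}\label{opt}
-\dot g(t,i)=h(t,i):=\min_{a\in B(t,i)}\Big\{c(i,a)+\sum_jq(j|i,a)g(t,j)\Big\},\qquad g(T)=0.
\end{equation}
Its right-hand side is Lipschitz on $\ell^\infty(S)$, so it has a unique continuous, piecewise $C^1$ solution. The slack $\Delta$ of $(c,h)$ is nonnegative for $a\in B(t,i)$. The next lemma is Miller's finite-switching argument \cite{mil}, in the form that we need.

\begin{lem}\label{miller}
Under Assumption \ref{ab}, there is a finite partition of $[0,T]$ with the following properties.
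\begin{itemize}
\item[{\rm(a)}] On each of its open intervals $J$, the schedule $B$ is constant, and $h=c_f+Q_fg$ for some selector $f$ of $B$. Consequently, on $J$,
\begin{equation}\label{local}
\dot h=-Q_fh,\qquad \Delta(t,i,a)=c(i,a)-c(i,f(i))+b_{ia}g(t),
\end{equation}
where $b_{ia}$ is the row vector $q(\cdot|i,a)-q(\cdot|i,f(i))$, and $\Delta(\cdot,i,a)$ is the restriction of an entire function.
\item[{\rm(b)}] For $t\in J$, put $B[c](t,i):=\{a\in B(t,i):\Delta(\cdot,i,a)\equiv0\text{ on }J\}$. Then $B[c]$ is a schedule. The minimum of $\langle c,\cdot\rangle$ over $\cD(B)$ equals $\sum_i\gamma(i)g(0,i)$, and the set of minimizers is $\cD(B[c])$.
\end{itemize}
\end{lem}
\begin{proof}
(a) By compactness, it suffices to find a selector on a one-sided neighborhood of each $t_0$, on each side that lies in $[0,T]$. Fix $\sigma\in\{1,-1\}$, and let $B(i)$ be the value of $B(t_0-\sigma s,i)$ for small $s>0$. Put $y_0:=g(t_0)$. Let $B_0(i)$ be the set of minimizers of $c(i,a)+\sum_jq(j|i,a)y_0(j)$ over $B(i)$, and let $y_1(i)$ be $\sigma$ times the minimum. For $k\geq1$, let $B_k(i)$ be the set of minimizers of $\sum_jq(j|i,a)y_k(j)$ over $B_{k-1}(i)$, and let $y_{k+1}(i)$ be $\sigma$ times the minimum. Choose $f(i)\in\bigcap_kB_k(i)$.

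The solution of $y'=\sigma(c_f+Q_fy)$, $y(0)=y_0$, is entire and has $y^{(k)}(0)=y_k$. For $a\in B(i)$, the function $c(i,a)-c(i,f(i))+b_{ia}y(s)$ therefore either vanishes identically or has a positive first nonzero Taylor coefficient. Only finitely many pairs have $a\neq f(i)$, so all these functions are nonnegative on a common interval $[0,\epsilon]$. By uniqueness for (\ref{opt}), $g(t_0-\sigma s)=y(s)$ for small $s\geq0$. The remaining assertions follow from $-\dot g=c_f+Q_fg$.

(b) The set $B[c](t,i)$ contains $f(i)$. For $a\in B(t,i)\setminus B[c](t,i)$, the slack is positive on $J$ except at finitely many points. The assertion now follows from (\ref{id}).
\end{proof}

Finally, we record the standard relation between the gap and the value function.

\begin{lem}\label{gap}
Suppose that Assumption \ref{aw} or Assumption \ref{ab} holds and that $\cD_0\neq\emptyset$. Then
\begin{equation}\label{G}
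G(R)=\sup_{x\in\cD}\{v(0)-V_0(x)-Rr(x)\}=\sup_{\delta\geq0}\{v(0)-v(\delta)-R\delta\}.
\end{equation}
\end{lem}
\begin{proof}
Fix $u\geq0$. By (F1) and (F2), or by Lemmas \ref{repair}(c) and \ref{miller}(b), the supremum of the dual objective over $h$ is $\inf_{x\in\cD}\{V_0(x)+u\cdot(V(x)-d)\}$. The vectors $(V_0(x),V(x))$ form a bounded convex subset of $\R^{N+1}$. Apply the minimax theorem to its closure and to $\{u\geq0:|u|\leq R\}$. The restricted dual value is then $\inf_x\{V_0(x)+Rr(x)\}$, which equals $\inf_{\delta\geq0}\{v(\delta)+R\delta\}$.
\end{proof}

\section{Facial reduction for the bounded case}
In this section we prove the upper bounds. The letter $C$ denotes constants that may depend on the model, but not on $x$, $\delta$ or $R$. We write $\one$ for the constant function $1$ on $S$. The following notion accounts for the factors $m-1$ in (\ref{kappa}).

\begin{defn}
Let $S$ be finite. A schedule $B$ is \emph{reduced} if there is a finite partition of $[0,T]$ such that, on each of its open intervals, $B$ is constant and there is a subspace $W\subseteq\R^S$ with $\dim W\geq2$ for which
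\begin{equation}\label{W}
Q_fW\subseteq W\quad\text{and}\quad Q_f|_W=Q_{f'}|_W\quad\text{for all selectors $f,f'$ of $B$.}
\end{equation}
\end{defn}

Note that (\ref{W}) always holds for $W=\R\one$, and that a schedule contained in a reduced schedule is reduced.

\begin{lem}\label{step}
Suppose that Assumption \ref{ab} holds. Let $B$ be a schedule and $c$ a bounded cost rate.
\begin{itemize}
\item[{\rm(a)}] There are an integer $k\geq1$ and a constant $C$ such that every $x\in\cD(B)$ admits $x'\in\cD(B[c])$ with
$$\|x-x'\|\leq C\Big(\langle c,x\rangle-\min_{y\in\cD(B)}\langle c,y\rangle\Big)^{1/k}.$$
\item[{\rm(b)}] If $S$ has $m\geq2$ elements, one can take $k=m$. If, moreover, $B$ is reduced, one can take $k=m-1$.
\item[{\rm(c)}] Suppose that $S$ is finite and $B$ is independent of time. Then either $B[c]$ is reduced, or $B[c]$ is independent of time and one can take $k=1$.
\end{itemize}
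\end{lem}
\begin{proof}
We use the notation of Lemma \ref{miller}.

(a) There are finitely many triples $(J,i,a)$ with $a\in B(t,i)\setminus B[c](t,i)$ on $J$. For each of them, $\Delta(\cdot,i,a)|_J$ extends to a nonzero entire function. Let $k\geq1$ be any integer such that all zeros of these functions in the closures of their intervals have order at most $k-1$.

By (\ref{id}), the quantity in parentheses is $e:=\langle\Delta,x\rangle$. Let $b$ be the total mass of $x$ outside $B[c]$. By Lemma \ref{repair}(a), it suffices to prove $b\leq Ce^{1/k}$, and we may assume $e>0$. If $k=1$, the above functions are bounded away from zero, so $b\leq Ce$. If $k\geq2$, the set $\{t\in J:\Delta(t,i,a)\leq s\}$ has measure at most $Cs^{1/(k-1)}$ for all $s>0$. Since $0\leq x\leq1$, we obtain
$$b\leq Cs^{1/(k-1)}+e/s.$$
The choice $s=e^{(k-1)/k}$ proves (a).

(b) After refining the partition, let $W$ satisfy (\ref{W}) on $J$. Let $\chi$ be the characteristic polynomial of the map induced by $-Q_f$ on $\R^S/W$. Then $\chi(-Q_f)$ has its range in $W$. For $a\in B(t,i)$, the row $b_{ia}$ annihilates $W$ by (\ref{W}). Since $\dot\Delta(t,i,a)=-b_{ia}h(t)$, (\ref{local}) gives
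$$\chi(d/dt)\dot\Delta(t,i,a)=-b_{ia}\chi(-Q_f)h(t)=0.$$
Thus the slack solves a homogeneous linear equation of order $m-\dim W+1$ with constant coefficients. The zeros of a nonzero solution have order at most $m-\dim W$. We can always take $\dim W=1$, and we can take $\dim W\geq2$ if $B$ is reduced.

(c) Since $B$ is independent of time, (\ref{opt}) shows that $h$ is continuous on $[0,T]$. On each $J$ it solves $\dot h=-Q_fh$, and $e^{sQ_f}\one=\one$ for all real $s$. Hence either $h\equiv\alpha\one$ for a constant $\alpha$, or $h(t)\notin\R\one$ for every $t$.

In the first case $\Delta(t,i,a)=c(i,a)-\alpha$. So $B[c]$ is independent of time, and $k=1$ is allowed in (a).

In the second case, let $W$ be the span of $\one$ and $\{h(t):t\in J\}$. Then $\dim W\geq2$, and $Q_fW\subseteq W$ because $Q_fh=-\dot h\in W$. If $a\in B[c](t,i)$, then $b_{ia}h=-\dot\Delta(\cdot,i,a)=0$ on $J$, and also $b_{ia}\one=0$. Hence the generator of every selector of $B[c]$ agrees with $Q_f$ on $W$. Therefore $B[c]$ is reduced.
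\end{proof}

Iterating Lemma \ref{step} gives the main upper bound.

\begin{thm}\label{upper}
Suppose that Assumption \ref{ab} holds and that $\cD_0\neq\emptyset$. Then there are an integer $\kappa\geq2$ and a constant $C$ such that
\begin{itemize}
\item[{\rm(a)}] $\dist(x,\cD_0)\leq Cr(x)^{1/\kappa}$ for all $x\in\cD$;
\item[{\rm(b)}] $0\leq v(0)-v(\delta)\leq C\delta^{1/\kappa}$ for all $\delta\geq0$;
\item[{\rm(c)}] $0\leq G(R)\leq CR^{-1/(\kappa-1)}$ for all $R>0$.
\end{itemize}
If $S$ has $m\geq2$ elements, then one can take $\kappa=\kappa(m,N)$, and in addition
\begin{itemize}
\item[{\rm(d)}] $\dist(x,\cD_*)\leq C\max\{r(x),V_0(x)-v(0)\}^{1/\kappa(m,N+1)}$ for all $x\in\cD$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $\cY:=\{y\in\R^N:y\leq d\}$, and let $\cV(B)$ be the convex set $V(\cD(B))$. Starting from $B_0(t,i):=A(i)$, we construct schedules $B_l$ with $\cD_0\subseteq\cD(B_l)$. We stop as soon as the relative interior $\ri\cV(B_l)$ meets $\cY$.

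Suppose that it does not. By \cite[Theorem 20.2]{roc}, a nonempty polyhedron that misses the relative interior of a nonempty convex set can be separated from it by a hyperplane not containing that set. Since $\cY$ and $\cV(B_l)$ intersect, we obtain $u\geq0$ such that
$$\min_{y\in\cV(B_l)}u\cdot y=\max_{y\in\cY}u\cdot y=u\cdot d$$
and $u\cdot y$ is not constant on $\cV(B_l)$. Put $c:=\sum_nu_nc_n$ and $B_{l+1}:=B_l[c]$. Every element of $\cD_0$ minimizes $\langle c,\cdot\rangle$ over $\cD(B_l)$, so $\cD_0\subseteq\cD(B_{l+1})$. Moreover, $\dim\cV(B_{l+1})<\dim\cV(B_l)$. Hence the construction stops at an index $\ell\leq N$.

For $l<\ell$ and $x\in\cD(B_l)$, we have $\langle c,x\rangle-u\cdot d\leq|u|r(x)$. The function $r$ is bounded and Lipschitz on $\cD$. Lemma \ref{step} therefore gives an integer $k_l$, independent of $x$, and a point $x'\in\cD(B_{l+1})$ with
\begin{equation}\label{onestep}
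\|x-x'\|\leq Cr(x)^{1/k_l},\qquad r(x')\leq Cr(x)^{1/k_l}.
\end{equation}

On $\cD(B_\ell)$ a linear bound holds, by the usual argument (compare \cite[Proposition 2.2]{llp}). Let $\mathcal{A}$ be the affine hull of $\cV(B_\ell)$. Choose $y^0\in\cY\cap\ri\cV(B_\ell)$ and $\rho>0$ such that $\cV(B_\ell)$ contains all $y\in\mathcal{A}$ with $|y-y^0|\leq\rho$. Let $x\in\cD(B_\ell)$ have $r(x)>0$. By Hoffman's bound \cite{hof}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So there is $y\in\mathcal{A}\cap\cY$ with $0<e:=|y-V(x)|\leq Cr(x)$. Choose $x^1\in\cD(B_\ell)$ with $V(x^1)=y^0+\rho(y-V(x))/e$, and put $x'':=(\rho x+ex^1)/(\rho+e)$. Then
\begin{equation}\label{last}
V(x'')=\frac{\rho y+ey^0}{\rho+e}\in\cY,\qquad\|x-x''\|\leq\frac{2Te}{\rho}\leq Cr(x).
\end{equation}
Applying (\ref{onestep}) $\ell$ times and then (\ref{last}), we obtain (a) with $\kappa=k_0\cdots k_{\ell-1}$, where the empty product is $1$. Since $r$ is bounded, any larger $\kappa$ also works.

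Now let $S$ have $m$ elements. By Lemma \ref{step}(b),(c), the schedules remain independent of time, with $k_l=1$, until a step produces a reduced schedule. For that step, if it occurs, we take $k_l=m$. All later schedules are reduced, so we take $k_l=m-1$ for every later step. The product is at most $\kappa(m,N)$.

(b) This follows from (a), since $V_0$ is Lipschitz.

(c) By (b) and (\ref{G}), $0\leq G(R)\leq\sup_{\delta\geq0}\{C\delta^{1/\kappa}-R\delta\}\leq C(C/R)^{1/(\kappa-1)}$.

(d) By (F3), $\cD_*$ is nonempty. It is the feasible set for the $N+1$ constraints $V\leq d$ and $V_0\leq v(0)$, so (a) applies.
\end{proof}

\begin{rem}
(a) Under the Slater condition, (F4) gives $G(R)=0$ for large $R$. Theorem \ref{upper}(c) is the substitute under feasibility alone.

(b) In a finite model, $V(x)$ is a linear function of $\int_0^Tx(t,\cdot,\cdot)dt\in\R^K$. The number of reduction steps is therefore also at most the cardinality of $K$. Thus, for fixed $m\geq3$, examples attaining $\kappa(m,N)$ need a number of actions that grows at least linearly in $N$. The example below has linear growth.
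\end{rem}

\section{Lower bounds for the finite case}
In this section we show that none of the exponents given for finite models in Theorem \ref{upper} can be improved.

\begin{exm}\label{bd}
(A controlled birth and death system.) Let $m\geq3$ and $N\geq1$, or let $m=2$ and $N=1$. Take $S:=\{0,1,\ldots,m-1\}$, $T:=N$ and $\gamma(1):=1$. The \emph{phases} are the intervals $J_k:=(k-1,k)$ for $1\leq k\leq N$.

State $0$ is absorbing, has one action, and has zero costs. Every state $i\geq1$ has the actions $1,\ldots,N$, and state $1$ has the further actions $1^*,\ldots,N^*$. Put $\beta_k:=2(N-k)$ and
$$\lambda(i,a):=\begin{cases}0,&\text{if $a$ is starred, or if $i=m-1$ and $a\in\{2,\ldots,N\}$},\\ 1,&\text{otherwise}.\end{cases}$$
For $i\geq1$ and $a\in\{k,k^*\}\cap A(i)$, the death rate is $q(i-1|i,a):=\beta_ki+\lambda(i,a)$. If $i\leq m-2$, the birth rate is $q(i+1|i,a):=\lambda(i,a)$. There are no other jumps.

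Let $Q_k$ be the generator obtained by using action $k$ in all states $i\geq1$. The \emph{reference policy} does so during $J_k$. We denote its density by $\bar x$ and its generator at time $t$ by $Q(t)$. Put $\iota(i):=i$ and $\hat\iota(i):=\min\{i,m-2\}$. Define continuous $\R^S$-valued functions on $[0,T]$ by
\begin{align*}
-\dot z&=Q(t)z,\quad z(T)=\iota,\qquad g_1(t):=\int_t^Tz(s)ds,\\
-\dot g_n&=I_{J_n}(t)\hat\iota+Q(t)g_n,\quad g_n(T)=0\qquad(2\leq n\leq N).
\end{align*}
For $i\geq1$, the cost rates are
\begin{align*}
c_0(i,a)&:=-I_{\{a=N^*\}},\\
c_1(i,a)&:=z(k,i)-\sum_jq(j|i,a)g_1(k,j)\quad\text{if }a\in\{k,k^*\},\\
c_n(i,a)&:=\begin{cases}\hat\iota(i),&\text{if }a\in\{n,n^*\},\\ -2m,&\text{if $a=k^*$ with $k<n$},\\ 0,&\text{otherwise}\end{cases}\qquad(2\leq n\leq N).
\end{align*}
Here $z$ and $g_1$ are evaluated at the fixed time $k$, so all the data are independent of time. Finally, $d_n:=g_n(0,1)$ for $1\leq n\leq N$.
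\end{exm}

Let $B$ be the schedule with $B(t,i):=\{k,k^*\}\cap A(i)$ for $t\in J_k$ and $i\geq1$. For $x\in\cD(B)$, write $x_k(t):=x(t,1,k^*)$. The next proposition shows that the first constraint enforces $B$, and computes the effect of the starred actions.

\begin{prop}\label{ex}
In Example \ref{bd}, the following statements hold.
\begin{itemize}
\item[{\rm(a)}] $V_1(x)\geq d_1$ for all $x\in\cD$, and equality implies $x\in\cD(B)$.
\item[{\rm(b)}] For $x\in\cD(B)$ and $1\leq n\leq N$,
\begin{equation}\label{casc}
V_n(x)-d_n=\int_{J_n}\phi_n(n-t)x_n(t)dt-\sum_{k<n}\int_{J_k}\theta_n(t)x_k(t)dt.
\end{equation}
Here $\phi_n$ and $\theta_n$ are continuous and independent of $x$, we have $\theta_n\geq1$, and there is $C_0$ such that, for $0<s\leq1$,
\begin{equation}\label{phi}
0<\phi_1(s)\leq C_0s^{m-1},\qquad0<\phi_n(s)\leq C_0s^{m-2}\quad(n\geq2).
\end{equation}
\item[{\rm(c)}] $\cD_0=\{\bar x\}$ and $v(0)=0$.
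\end{itemize}
\end{prop}
\begin{proof}
We first describe how second differences evolve. For $y\in\R^S$ and $1\leq i\leq m-1$, put
$$\nabla y(i):=y(i)-y(i-1),\qquad Dy(i):=\nabla y(i)-\nabla y(i+1),$$
with the convention $\nabla y(m):=0$. For $a\in\{k,k^*\}\cap A(i)$ we have
\begin{equation}\label{gen}
\sum_jq(j|i,a)y(j)=-\beta_ki\nabla y(i)-\lambda(i,a)Dy(i).
\end{equation}
Applying $D$ gives $DQ_k=M_kD$, where $M_k$ is the tridiagonal matrix indexed by $\{1,\ldots,m-1\}$ with entries
\begin{align*}
M_k(i,i+1)&=\lambda(i+1,k),\qquad M_k(i,i-1)=\beta_k(i-1)+\lambda(i-1,k),\\
M_k(i,i)&=\begin{cases}-\beta_k(i+1)-2\lambda(i,k),&i\leq m-2,\\ -\beta_k-\lambda(i,k),&i=m-1.\end{cases}
\end{align*}
Hence $De^{sQ_k}=e^{sM_k}D$. The off-diagonal entries of $M_k$ are nonnegative, so for $s\geq0$ the matrix $e^{sM_k}$ is nonnegative and has a positive diagonal.

Let $e_j$ be the $j$th unit vector. Then $D\iota=e_{m-1}$, and $D\hat\iota=e_{m-2}$ if $m\geq3$. By (\ref{gen}), $Q_k\iota=-\beta_k\iota$ for $k\geq2$. Hence there is a positive function $\zeta$ such that
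\begin{equation}\label{z}
z(t)=\zeta(t)\iota\quad(t\geq1),\qquad Dz(t)=\zeta(1)e^{(1-t)M_1}e_{m-1}\quad(t\leq1).
\end{equation}
Since $\nabla z(t,i)=\sum_{j\geq i}Dz(t,j)$, it follows that, for all $t$ and $1\leq i\leq m-1$,
\begin{equation}\label{conc}
0\leq Dz(t,i)\leq\nabla z(t,i),\qquad\nabla z(t,i)>0.
\end{equation}

Define
$$\phi_1(s):=\zeta(1)\int_0^se^{\tau M_1}(1,m-1)d\tau,\qquad\phi_n(s):=\int_0^se^{\tau M_n}(1,m-2)d\tau\quad(n\geq2).$$
We have $M_1(i,i+1)=1$ for $i\leq m-2$ and $M_n(i,i+1)=1$ for $i\leq m-3$. The integrands are therefore positive for $\tau>0$. Tridiagonality gives $e^{\tau M_k}(1,j)=O(\tau^{j-1})$. This proves (\ref{phi}).

(a) Let $\Delta_1$ be the slack of $(c_1,z)$. By (\ref{id}), $V_1(x)-d_1=\langle\Delta_1,x\rangle$. The slack vanishes at state $0$. Let $i\geq1$ and $a\in\{k,k^*\}\cap A(i)$. The definition of $c_1$ says that $\Delta_1(k,i,a)=0$. For $t\in J_l$, (\ref{gen}) gives
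$$\dot\Delta_1(t,i,a)=2(l-k)\,i\,\nabla z(t,i)+[\lambda(i,a)-\lambda(i,l)]Dz(t,i).$$
By (\ref{conc}), this derivative is positive if $l>k$ and negative if $l<k$. If $l=k$, it is zero for $a=k$ and equals $-Dz(t,1)$ for $a=k^*$. By (\ref{z}), $Dz(t,1)=0$ on $J_k$ when $k\geq2$, because then $m\geq3$.

Thus $\Delta_1(\cdot,i,a)$ vanishes on $J_k$, with the single exception
\begin{equation}\label{d1}
\Delta_1(t,1,1^*)=\phi_1(1-t)\qquad(t\in J_1),
\end{equation}
and it is positive outside the closure of $J_k$. This proves (a).

(b) The case $n=1$ follows from (\ref{d1}), with $\theta_1:=1$. Let $n\geq2$, and let $\Delta_n$ be the slack of $(c_n,-\dot g_n)$. Then $V_n(x)-d_n=\langle\Delta_n,x\rangle$. By the equation for $g_n$, the slack vanishes at the actions of the reference policy. Hence, by (\ref{gen}),
$$\Delta_n(t,1,k^*)=c_n(1,k^*)-c_n(1,k)+Dg_n(t,1)\qquad(t\in J_k).$$
If $k>n$, this is zero, since $g_n=0$ on $[n,T]$. If $k=n$, then $g_n(t)=\int_0^{n-t}e^{\tau Q_n}\hat\iota\,d\tau$, so the slack is $\phi_n(n-t)$. If $k<n$, the slack is $-\theta_n(t)$, where $\theta_n(t):=2m-Dg_n(t,1)$.

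Now $g_n(t,i)$ is the expectation of $\int_{J_n\cap[t,T]}\hat\iota(\xi_s)ds$ under the reference policy started from $i$ at time $t$. So $0\leq g_n\leq m-2$. Therefore $Dg_n(t,1)\leq2(m-2)$ and $\theta_n\geq1$.

(c) By (\ref{casc}), $\bar x$ is feasible. If $x$ is feasible, then $x\in\cD(B)$ by (a). By (\ref{casc}), (\ref{phi}) and induction on $n$, every $x_n$ vanishes almost everywhere. So $x$ uses only the actions of the reference policy, and $x=\bar x$ by the proof of Lemma \ref{repair}(b). Finally, $V_0(\bar x)=0$.
\end{proof}

Proposition \ref{ex} yields the main lower bound.

\begin{thm}\label{lower}
Let $m\geq2$, $N\geq1$ and $\kappa:=\kappa(m,N)$. There are a feasible controlled birth and death system, with $m$ states, at most $2N$ actions in each state and $N$ constraints, and a constant $\alpha>0$ such that the following statements hold.
\begin{itemize}
\item[{\rm(a)}] For every sufficiently small $\delta>0$, some deterministic Markov policy has a density $x$ with
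$$r(x)\leq\delta,\qquad\dist(x,\cD_0)\geq\alpha\delta^{1/\kappa},\qquad V_0(x)\leq v(0)-\alpha\delta^{1/\kappa}.$$
\item[{\rm(b)}] $G(R)\geq\alpha R^{-1/(\kappa-1)}$ for all sufficiently large $R$, and $\mathbf{P}^*$ has no optimal solution.
\end{itemize}
\end{thm}
\begin{proof}
Since $\kappa(2,N)=2$, the case $m=2$ reduces to $N=1$ by adding constraints with $c_n=0$ and $d_n=1$. Hence we may use Example \ref{bd}.

(a) Let $\epsilon_1,\ldots,\epsilon_N\in[0,1]$. Modify the reference policy by using $k^*$ in state $1$ during $(k-\epsilon_k,k)$, and let $x$ be the resulting density. The exit rate from state $1$ never exceeds $2N$. So the process is in state $1$ with probability at least $p_0:=e^{-2N^2}$ at all times. By Proposition \ref{ex}(b),
\begin{equation}\label{est}
V_1(x)-d_1\leq C_0\epsilon_1^m,\qquad V_n(x)-d_n\leq C_0\epsilon_n^{m-1}-p_0\epsilon_{n-1}\quad(n\geq2).
\end{equation}
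Choose $\epsilon_N:=\epsilon$, and $\epsilon_{n-1}:=C_0\epsilon_n^{m-1}/p_0$ for $n=N,\ldots,2$. These numbers lie in $[0,1]$ when $\epsilon$ is small, and $\epsilon_1$ is a constant multiple of $\epsilon^{(m-1)^{N-1}}$. The corresponding density $x^\epsilon$ satisfies, for a constant $C_1>0$,
\begin{equation}\label{xe}
\begin{gathered}
V_1(x^\epsilon)-d_1\leq C_1\epsilon^\kappa,\qquad V_n(x^\epsilon)\leq d_n\quad(n\geq2),\\
V_0(x^\epsilon)\leq-p_0\epsilon,\qquad\|x^\epsilon-\bar x\|\geq p_0\epsilon.
\end{gathered}
\end{equation}
Take $\epsilon:=(\delta/C_1)^{1/\kappa}$ and use Proposition \ref{ex}(c).

(b) By (a) and (\ref{G}), $G(R)\geq\alpha\delta^{1/\kappa}-R\delta$ for small $\delta$. Taking $\delta:=(\alpha/(2R))^{\kappa/(\kappa-1)}$ and then decreasing $\alpha$ gives the estimate. Since $G$ is nonincreasing, it is positive everywhere. It tends to zero by Theorem \ref{upper}(c). Hence the supremum of $\mathbf{P}^*$ is $v(0)$ and is not attained.
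\end{proof}

The Slater condition restores the multipliers, but it does not improve the exponent in Theorem \ref{upper}(d).

\begin{thm}\label{slater}
Let $m\geq2$ and $N\geq1$. There are a controlled birth and death system, with $m$ states, finite action sets and $N$ constraints, and a constant $\alpha>0$ with the following properties. The Slater condition holds, $\cD_*$ is a singleton, and for every sufficiently small $\delta>0$ some $x\in\cD_0$ satisfies
$$V_0(x)\leq v(0)+\delta,\qquad\dist(x,\cD_*)\geq\alpha\delta^{1/\kappa(m,N+1)}.$$
\end{thm}
\begin{proof}
For $m\geq3$, take Example \ref{bd} with $N+1$ in place of $N$. Use its $c_1$ as the objective, and keep the constraints numbered $2,\ldots,N+1$. By Proposition \ref{ex}(a),(c), the only optimal density is $\bar x$. If the reference policy is modified by using $1^*$ in state $1$ throughout $J_1$, then (\ref{casc}) gives $V_n-d_n\leq-p_0$ for all $n\geq2$. So the Slater condition holds. The densities in (\ref{xe}) are feasible and give the assertion.

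For $m=2$, take the example with one phase, use $c_1$ as the objective, and impose $N$ constraints with zero cost and bound $1$. The same argument applies.
\end{proof}

\begin{rem}
(a) For $m=2$ and $N=1$, the example is a broken machine which is either repaired at rate $1$ or left waiting. Waiting is rewarded, and the expected downtime must not exceed its minimum $1-e^{-1}$. Already here, the Slater condition cannot be removed from the solvability assertion of \cite[Theorem 5.3]{wc}.

(b) The exponent also governs problems with a small Slater margin. In the model of Theorem \ref{lower}, replace each $d_n$ by $d_n+\delta$ with $\delta>0$. By (F4) an optimal dual solution $(h,u)$ exists, and (\ref{id}) gives
$$v(\delta)\leq v(\delta')+|u|(\delta'-\delta)\qquad\text{for all }\delta'\geq0.$$
Take first $\delta'=0$, and then $\delta'$ equal to a large fixed multiple of $\delta$. Theorems \ref{upper}(b) and \ref{lower}(a) show that $|u|$ has exact order $\delta^{-1+1/\kappa}$ as $\delta\downarrow0$.

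(c) The inequalities (\ref{est}) form a cascade of the type in \cite[Example 2]{stu}, where each further step uses a further row and column of the matrix. Here the same $m$ states serve in every phase. The choice $T=N$ is immaterial, since time can be rescaled.
\end{rem}

\section{An example with unbounded rates}
In this section we show that the boundedness of the transition rates in Theorem \ref{upper} cannot be replaced by the drift conditions of \cite{wc}. We use cycles to produce complex eigenvalues, a classical device for phase-type distributions; see, for instance, \cite{mc}.

\begin{exm}\label{cyc}
Let $\eta:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\eta(R)\to0$ as $R\to\infty$. For $j\geq1$, choose $R_j\geq1$ with $4\eta(R_j)\leq1/j$, and put
$$\psi(s):=\sum_{j:\,1/j<s}\frac{2^{-j}}{4jR_j}\exp\Big(-\frac1{s-1/j}\Big).$$
This function is smooth on $\R$, nondecreasing, and positive for $s>0$. Extend $e^s\psi(s)$ from $[0,1]$ to a smooth $2\pi$-periodic function with mean zero. Its Fourier coefficients decay faster than any power, so
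\begin{equation}\label{four}
\psi(s)=\rho\sum_{n\geq1}\nu_ne^{-s}\cos(ns+\alpha_n)\qquad(0\leq s\leq1),
\end{equation}
where $\rho>0$, $\alpha_n\in\R$, and $(\nu_n)$ is a probability distribution with all moments finite.

The states are $o$, an absorbing state $\partial$, and the pairs $(n,j)$ with $n\geq1$ and $j\in\mathbb{Z}/4n\mathbb{Z}$. Take $T:=1$, $N:=1$ and $\gamma(o):=1$. Only $o$ offers a choice. Under action $0$ the process stays at $o$, and under action $1$ it jumps to $(n,0)$ at rate $\nu_n$. With $\vartheta_n:=\pi/(2n)$, the process jumps from $(n,j)$
$$\text{to $(n,j+1)$ at rate }\frac{n}{\sin\vartheta_n},\qquad\text{and to $\partial$ at rate }1-n\tan\frac{\vartheta_n}2.$$
The first rate is at most $n^2$. The second lies in $[0,1]$, by the convexity of the tangent on $[0,\pi/4]$. Put $c_0(o,1):=-1$ and $c_1((n,j)):=\rho\cos(j\vartheta_n+\alpha_n)$. All other costs are zero, and $d_1:=0$.
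\end{exm}

\begin{thm}\label{unb}
The following statements hold.
\begin{itemize}
\item[{\rm(a)}] In every feasible model satisfying Assumption \ref{aw}, $G(R)\to0$ as $R\to\infty$.
\item[{\rm(b)}] For every $\eta$ as above, Example \ref{cyc} is feasible, has bounded costs, and satisfies Assumption \ref{aw}. Moreover, $G(R)\geq\eta(R)$ whenever $\eta(R)\leq1/4$.
\end{itemize}
\end{thm}
\begin{proof}
(a) By (F3), $v$ is bounded and $v(\delta)\to v(0)$ as $\delta\downarrow0$. Apply (\ref{G}).

(b) Let $w(o)=w(\partial):=1$ and $w((n,j)):=n^2$. The sublevel sets of $w$ are finite, and the exit rates are at most $2w$. For each $k\geq1$, the drift of $w^k$ is nonpositive away from $o$, and at $o$ it is at most $\sum_n\nu_nn^{2k}<\infty$. The costs are bounded, so Assumption \ref{aw} holds.

Consider the chain on the $n$th cycle together with $\partial$. The function equal to $e^{\mathrm{i}(j\vartheta_n+\alpha_n)}$ at $(n,j)$ and to zero at $\partial$ is an eigenfunction of its generator, with eigenvalue
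$$\frac{n(e^{\mathrm{i}\vartheta_n}-1)}{\sin\vartheta_n}-1+n\tan\frac{\vartheta_n}2=-1+\mathrm{i}n.$$
By (\ref{four}), the expected value of $c_1$ at time $s\leq1$ after leaving $o$ is therefore $\psi(s)$. Under any policy, the time of leaving $o$ has density $x(t,o,1)$ on $[0,1]$. The cycle entered has law $(\nu_n)$ whatever that time is, and the later motion is uncontrolled. Hence
$$V_1(x)=\int_0^1x(t,o,1)\int_0^{1-t}\psi(s)ds\,dt.$$
So $x$ is feasible exactly when $x(\cdot,o,1)=0$ almost everywhere, and $v(0)=0$.

Put $s:=4\eta(R)\leq1$, and use action $1$ exactly during $(1-s,1)$. Then $V_0(x)=-(1-e^{-s})\leq-s/2$ and $r(x)\leq\psi(s)$. If $1/j<s$, then $\eta(R_j)<\eta(R)$, so $R<R_j$. Therefore
$$R\psi(s)\leq\sum_{j:\,1/j<s}\frac{2^{-j}}{4j}\leq\frac s4.$$
By (\ref{G}), $G(R)\geq s/2-s/4=\eta(R)$.
\end{proof}

\begin{rem}
(a) Part (a) is a routine consequence of the compactness proved in \cite{wc}. Part (b) shows that it cannot be strengthened by any rate valid for the whole class, even with model-dependent constants and drift conditions for all powers of $w$.

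(b) Example \ref{cyc} meets every requirement of Assumption \ref{ab} except $\bar q<\infty$. If $\eta$ decays more slowly than every power of $R$, then (\ref{G}) shows that the error bound in Theorem \ref{upper}(a) fails for every exponent.
\end{rem}

\end{document}
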